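\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{How Much Does Joint Model and Feature Learning Gain?
Sharp Bounds for Multi-Task Regression with a Common Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-task method can shrink its tasks toward a common model, or it can learn features that they share. The joint method of Li, Tian, Liu and Tao does both. We determine the largest factor by which it can beat the better of the two separate methods on the same problem. We consider $T$ least-squares tasks in $d$ dimensions, with Gaussian noise and a common Gram matrix of condition number at most $\kappa$. Each method is judged by its in-sample prediction risk at its best fixed regularization parameters. For all $d\ge2$, $T\ge3$ and $\kappa\ge1$, the largest gain is of order $\min\{\kappa,d,T\}$. For whitened inputs it is $3+O(1/d+\sqrt{d/T})$. We also bound the room for improvement. For whitened inputs and small $d/T$, no choice of feature matrix, orthogonal or not, raises the factor above $4-4/d+O(\sqrt{d/T})$, apart from the cost of estimating one vector. The constant $4-4/d$ is sharp as $T\to\infty$, and the same bound applies on average to every learner when the tasks are drawn from a Gaussian distribution.
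\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{itting} related tasks one at a time wastes what each of them reveals about the others. Multi-task learning recovers this information in two main ways. Model learning pulls every task toward a common hyperplane \cite{EP}. Feature learning looks for a few directions that are useful to all tasks \cite{AEP}.

Each approach has a weakness. Model learning treats all deviations from the hyperplane alike, even when they lie in a small subspace. Feature learning has no hyperplane, so every task must estimate its own coefficient along the common direction. Li, Tian, Liu and Tao \cite{Li} therefore proposed to learn a hyperplane and the features of the offsets together. They proved a generalization bound, reported improvements on four datasets, and suggested that a non-orthogonal feature matrix might do better still.

An upper bound for one method does not show how much it gains over another. Moreover, a practitioner can run both separate methods and keep the better one. The value of learning \emph{jointly} is the ratio between the risk of that better method and the risk of the joint method. In this paper we find how large this ratio can be for $T$ regression tasks in $d$ dimensions, with Gaussian noise and a common Gram matrix.

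If the Gram matrix has condition number at most $\kappa$, the largest ratio is of order $\min\{\kappa,d,T\}$. No assumption is made on the task parameters. Hence no pattern of task relatedness produces a large gain unless the inputs are ill conditioned. For whitened inputs and $T\gg d\gg1$, the largest ratio tends to three. In the same regime a different way of learning the features can raise it to four, and no further, up to the cost of estimating the hyperplane.

Section \ref{sec:related} discusses earlier results. Section \ref{sec:setting} defines the three methods and reduces them to matrix denoising. Section \ref{sec:theory} states the bounds, and Section \ref{sec:examples} constructs the problems that attain them. Section \ref{sec:conclusion} concludes, and the remaining proofs are in the appendices.

\section{Related work}\label{sec:related}

Evgeniou and Pontil introduced the model learning method considered here \cite{EP}. Argyriou et al.\ introduced convex feature learning and identified its penalty with the squared trace norm \cite{AEP}. Maurer and Pontil proved excess risk bounds for trace norm learning \cite{MP}. Rohde and Tsybakov derived rates over classes of low-rank matrices \cite{RT}, and Boursier et al.\ treated tasks with few examples \cite{BKF}. Such bounds describe the worst case in a class. To limit a ratio of risks, one needs a lower bound for the joint method at every individual parameter matrix.

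Sharper results are known for isotropic matrix denoising. Donoho and Gavish computed the minimax risk of singular value thresholding \cite{DG}, and also the limiting loss of singular value shrinkers at a signal of fixed rank \cite{GD}. Our Lemma \ref{lem:svt} is a finite-sample formula of the latter kind, uniform over all ranks and signal strengths. Efron and Morris proposed the matrix shrinkage estimator that attains our constant $4-4/d$ \cite{EM}. Bellec showed that a convex penalty suffers from noise when it is weak and from a design-dependent bias when it is strong \cite{Bellec}. Our first example exploits this dichotomy.

The closest questions concern combinations of regularizers. Oymak et al.\ showed that combining norms does not reduce the order of the number of measurements needed to recover a simultaneously structured signal \cite{OJFEH}, and Kliesch et al.\ strengthened this conclusion \cite{KSJ}. The joint method instead splits the signal into two parts, as does the dirty model of Jalali et al., which improves on both of its components in two-task support recovery \cite{Jalali}. Dhillon et al.\ compared ridge regression with principal component regression problem by problem \cite{Dhillon}. We know of no earlier comparison of this kind for joint model and feature learning.

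Three of our tools are borrowed. Lemma \ref{lem:oracle} adapts the subgradient argument of \cite{KLT} (see also \cite{OH}) to a squared penalty. Lemma \ref{lem:orbit} is a Cram\'er--Rao argument along a group orbit. Lemma \ref{lem:ridge} uses the ordering of ridge smoothers, in the spirit of Kneip \cite{Kneip}.

\section{Joint learning and its two components}\label{sec:setting}

We first define the methods and their risks. We then pass to an equivalent denoising problem and record its optimality conditions. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the operator, Frobenius and trace norms. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $d\ge2$ and $T\ge3$.

\subsection{Three objectives}

Task $t$ has a fixed input matrix $X_t\in\R^{d\times m_t}$. Its output vector $b_t$ is $X_t^\top\theta_t$ plus independent $N(0,\sigma^2)$ errors. By \cite[Theorem 1]{Li} and the formula for the optimal feature covariance given there, the joint method with square loss returns $\hat\theta_t=\hat w+\hat w_t$, where $\hat w$ and $\hat W=[\hat w_1,\dots,\hat w_T]$ minimize
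\begin{equation}\label{eq:joint}
\sum_{t=1}^T|b_t-X_t^\top(w+w_t)|^2+\frac{\gamma}{T}\|W\|_*^2+\beta|w|^2 .
\end{equation}
Feature learning is (\ref{eq:joint}) with $w=0$. Model learning is (\ref{eq:joint}) with $\|W\|_F$ in place of $\|W\|_*$.

The risk of an estimator at $\Theta=[\theta_1,\dots,\theta_T]$ is $\sigma^{-2}\E\sum_t|X_t^\top(\hat\theta_t-\theta_t)|^2$. Let $R_J$, $R_F$ and $R_M$ be the infima over $\gamma,\beta>0$ of the risks of joint, feature and model learning. Each method is thus tuned for the problem at hand.

Except in Theorem \ref{thm:any}(c), we assume that $X_tX_t^\top=\Sigma$ for all $t$. This holds whenever the tasks share their inputs, as in multi-output regression. We take $\Sigma$ nonsingular. A singular $\Sigma$ is covered by restricting to its range, which contains all three estimates. The inputs are \emph{whitened} if $\Sigma$ is a multiple of the identity.

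\begin{definition}
The largest gain of joint learning is
\[
\Gamma(d,T,\kappa)=\sup\frac{\min\{R_M,R_F\}}{R_J},
\]
where the supremum is over all $\Theta\ne0$ and all $\Sigma$ with condition number at most $\kappa$.
\end{definition}

\subsection{Conversion to an equivalent denoising problem}

After rotating and rescaling, we may assume that $\sigma=1$ and $\Sigma=\operatorname{diag}(s_j)$ with $1=s_1\ge\dots\ge s_d\ge1/\kappa$. Put $A=\Sigma^{1/2}$ and $\tau=\tr\Sigma$. The matrix with columns $A^{-1}X_tb_t$ is
\[
Y=\Phi+Z,\qquad \Phi=A\Theta,
\]
where $Z$ has independent standard Gaussian entries. Fix an orthonormal basis $f_0,\dots,f_{T-1}$ of $\R^T$ with $f_0=\mathbf 1/\sqrt T$. In this basis we write $Y=[y_0,Y_c]$, $\Phi=[\phi_0,\Phi_c]$ and $Z=[z_0,Z_c]$. The first column carries the mean of the tasks, and the other $T-1$ columns carry their deviations from it. Absorbing factors of $T$ into $w,\gamma,\beta$, problem (\ref{eq:joint}) becomes
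\begin{equation}\label{eq:den}
\min_{W,w}\ \|Y-A(W+wf_0^\top)\|_F^2+\gamma\|W\|_*^2+\beta|w|^2 .
\end{equation}
Its fitted value $\hat\Phi=A(\hat W+\hat wf_0^\top)$ is a proximal map of $Y$, so it is $1$-Lipschitz, and it vanishes at $Y=0$. The risk is $\E\|\Delta\|_F^2$ with $\Delta=\hat\Phi-\Phi$. By dominated convergence, limiting parameter values may be used in upper bounds. In particular, as $\beta\to0$ the joint method returns $y_0$ and applies feature learning to $Y_c$.

Model learning is ridge regression on each column. For $\delta\ge0$ and a matrix $\Psi$ with $p$ columns, let
\[
H_\delta=\delta\Sigma(I+\delta\Sigma)^{-1},\qquad
r(\Psi,\delta)=p\|H_\delta\|_F^2+\|(I-H_\delta)\Psi\|_F^2 .
\]
The method uses $\delta=1/\gamma$ on $Y_c$ and $\delta_0=1/\gamma+1/\beta$ on $y_0$. Hence
\begin{equation}\label{eq:RM}
R_M=\inf_{\delta_0\ge\delta\ge0}\{r(\phi_0,\delta_0)+r(\Phi_c,\delta)\}
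\le R_0+\|\Phi_c\|_F^2,\qquad R_0:=\inf_\delta r(\phi_0,\delta).
\end{equation}

\subsection{Optimality conditions}

Let $G=Y-\hat\Phi=Z-\Delta$ and $\lambda=\gamma\|\hat W\|_*$. A minimizer of (\ref{eq:den}) satisfies
\begin{equation}\label{eq:kkt}
\|AG\|\le\lambda,\qquad \langle AG,\hat W\rangle=\lambda\|\hat W\|_*,\qquad AGf_0=\beta\hat w .
\end{equation}
The first two conditions also hold for feature learning. If $Y\ne0$, then $\lambda>0$, and every singular pair of $\hat W$ with nonzero singular value is a singular pair of $AG$ with value $\lambda$. Therefore $\hat W=AGK_0=DAG$, where $K_0=(\hat W^\top\hat W)^{1/2}/\lambda$ and $D=(\hat W\hat W^\top)^{1/2}/\lambda$. It follows that
\begin{equation}\label{eq:K}
\hat\Phi=\Sigma GK,\qquad K=K_0+f_0f_0^\top/\beta\succeq0 .
\end{equation}

\section{Theoretical analysis}\label{sec:theory}

Our first result gives the order of the gain for all problem sizes.

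\begin{theorem}\label{thm:order}
For all $d\ge2$, $T\ge3$ and $\kappa\ge1$,
\[
c\min\{\kappa,d,T\}\le\Gamma(d,T,\kappa)\le C\min\{\kappa,d,T\}.
\]
\end{theorem}

For whitened inputs we can identify the constant.

\begin{theorem}\label{thm:three}
For all $d\ge2$ and $T\ge3$,
\[
3-\frac Cd-C\sqrt{\frac dT}\le\Gamma(d,T,1)\le3+C\sqrt{\frac dT}.
\]
\end{theorem}

\begin{remark}
The constant three is a crossing point. Let $T\gg d\gg1$, and let the tasks vary with variance $s$ along one direction, orthogonal to a long mean vector. The risks per task are then about $s$ for model learning, $2-2(1+s)^{-1/2}$ for joint learning, and two more than that for feature learning. The separate methods tie at $s=3$, where the three risks are $3$, $1$ and $3$. Theorem \ref{thm:three} shows that no other configuration of tasks, of any rank, gives an asymptotically larger ratio.
\end{remark}

We next allow the method itself to change. For whitened inputs, call an estimator a \emph{shared-matrix estimator} if $\hat\Phi_c=LY_c$ for some $d\times d$ matrix $L$. Both $L$ and the estimate of the mean may depend arbitrarily on the data, and even on $\Theta$. The joint method is one, with $L=D(I+D)^{-1}$.

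\begin{theorem}\label{thm:any}
There is an absolute $c_0>0$ such that the following holds for $d\le c_0T$, with $\eta=4-4/d+C\sqrt{d/T}$.
\begin{enumerate}
\item[(a)] For whitened inputs and every $\Theta$, the risk $R$ of any shared-matrix estimator satisfies
\[
\min\{R_M,R_F\}\le\eta R+d .
\]
For each fixed $d$, the constant $4-4/d$ cannot be reduced as $T\to\infty$, even for estimators that use only the data.
\item[(b)] For whitened inputs, let the $\theta_t$ be drawn independently from any Gaussian distribution. Then every estimator, even one that knows this distribution, satisfies
\[
\E_\Theta\min\{R_M,R_F\}\le\eta\,\E_\Theta R+d .
\]
\item[(c)] If the Gram matrices $X_tX_t^\top$ differ between tasks but have all eigenvalues in $[1/\kappa,1]$, then (b) holds with $C\kappa$ in place of $\eta$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) covers the extension proposed in \cite{Li}. Suppose that $W=UV$, where the feature matrix $U$ is arbitrary and $V$ is fitted with the penalty $\|V\|_{2,1}^2$. Optimality gives $V=\Lambda U^\top G$ with $\Lambda$ diagonal and nonnegative. This is a shared-matrix estimator with $D=U\Lambda U^\top$, however $U$ was chosen. The additive term $d$ is the risk of estimating one vector. For comparison, fitting the tasks separately by least squares has risk $dT$.
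\end{remark}

The upper bound of Theorem \ref{thm:order} is proved in Appendix \ref{app:A}. Those of Theorems \ref{thm:three} and \ref{thm:any} are proved in Appendix \ref{app:B}.

\section{Extremal examples}\label{sec:examples}

In this section we prove that the three theorems are sharp, using lemmas from the appendices. Each example has one common hyperplane and one shared feature. The vectors $e_j$ form the standard basis of $\R^d$.

\subsection{Ill-conditioned inputs}

We put the hyperplane in a direction of small input variance. Let
\[
\Sigma=\operatorname{diag}(1,\dots,1,1/\kappa),\qquad
\Theta=a(e_df_0^\top+e_1f_1^\top),\qquad a=4d\sqrt{\kappa T}.
\]
Letting $\beta\to0$ and using the second part of Lemma \ref{lem:oracle} gives $R_J\le C(d+T)$. By (\ref{eq:RM}),
\[
R_M\ge\inf_{0\le h\le1}\{(T-1)(d-1)h^2+(1-h)^2a^2\}\ge cdT .
\]

Now run feature learning with any $\gamma$. Let $Z'$ and $G'$ consist of the first $d-1$ rows of $Z$ and $G$. With probability at least $c$, both $\|Z'\|_F\ge\sqrt{dT}/2$ and $e_d^\top z_0\le0$. We work on this event.

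If $\lambda^2\le\max\{d,T\}/16$, then (\ref{eq:kkt}) gives $\|G'\|_F\le\sqrt{dT}/4$, so $\|\Delta\|_F^2\ge dT/16$. Suppose instead that $\lambda^2>\max\{d,T\}/16$ and $\|\Delta\|_F^2\le dT$. Then $\|\hat W-\Theta\|_*\le\sqrt{d\kappa}\,\|\Delta\|_F\le a/4$, and (\ref{eq:kkt}) gives
\[
\langle AG,\Theta\rangle\ge\lambda\big(\|\Theta\|_*-2\|\hat W-\Theta\|_*\big)\ge3\lambda a/2 .
\]
Since $e_1^\top AGf_1\le\lambda$, we get $e_d^\top Gf_0\ge\sqrt\kappa\,\lambda/2$, and hence $\|\Delta\|_F^2\ge\kappa\lambda^2/4$. Altogether,
\[
R_F\ge c\min\{dT,\kappa\max\{d,T\}\}=c\max\{d,T\}\min\{\kappa,d,T\}.
\]
This proves the lower bound in Theorem \ref{thm:order}.

\subsection{Whitened inputs}

Let $\Sigma=I$. We may assume that $d\le c_0T$, since the lower bound in Theorem \ref{thm:three} is otherwise trivial. Take $\Phi=\sqrt T(d\,e_2f_0^\top+\sqrt3\,e_1f_1^\top)$. In the notation of Appendix \ref{app:B}, the centered matrix has $\rho=1/2$ and the full matrix has $3/2-1/d\le\rho\le3/2$. Lemma \ref{lem:svt} and (\ref{eq:RM}) give
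\[
R_J\le(1+C\sqrt{d/T})T,\qquad
R_F\ge(1-C\sqrt{d/T})(3-5/d)T,\qquad
R_M\ge3T(1-5/d).
\]
This proves the lower bound in Theorem \ref{thm:three}.

\subsection{A different feature matrix}

Fix $d$, let $\Sigma=I$, and take $\Phi=\sqrt{sT}(e_2f_0^\top+e_1f_1^\top)$. Estimate the mean by $y_0$, and use the Efron--Morris type matrix $L=(I-T(Y_cY_c^\top)^{-1})_+$, where the positive part acts on eigenvalues. As $T\to\infty$, $L$ converges in probability to $\frac{s}{1+s}e_1e_1^\top$. Since $0\preceq L\preceq I$, the losses divided by $T$ are uniformly integrable, so $R/T\to s/(1+s)$. Lemma \ref{lem:svt} and (\ref{eq:RM}) give
\[
R_F/T\to\cF\big(2-2(1+s)^{-1/2}\big),\qquad R_M/T\to ds/(d+s).
\]
As $s\to\infty$, these three limits tend to $1$, $4-4/d$ and $d$. Because $d\ge4-4/d$, the constant in Theorem \ref{thm:any}(a) is sharp.

\section{Conclusions and future work}\label{sec:conclusion}

For Gaussian regression with a common Gram matrix, learning a hyperplane and features jointly is worth a factor of order $\min\{\kappa,d,T\}$ at best. For whitened inputs and $T\gg d\gg1$ the factor is three, and changing the feature matrix can bring it only to four, up to the cost of estimating the hyperplane.

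Two questions remain open. We have not found the exact constant for whitened inputs when $d$ is comparable to $T$ or larger. We have also not treated tasks with different singular Gram matrices, which arise when each task has fewer than $d$ inputs of its own.

\appendices

\section{Proof of Theorem \ref{thm:order}}\label{app:A}

We begin with standard Gaussian estimates and then prove four lemmas.

\begin{theorem}[\cite{Gordon,DS}]\label{thm:gauss}
Let $Z$ be a $k\times p$ standard Gaussian matrix, let $\|A\|\le1$, and let $x\ge0$. The event $\|AZ\|>\|A\|_F+\sqrt p+x$ has probability at most $e^{-x^2/2}$. So does the event $\min_{|v|=1}|Zv|<\sqrt k-\sqrt p-x$.
\end{theorem}

\begin{lemma}\label{lem:oracle}
Consider feature learning on $T$ or $T-1$ columns. For every fixed $W^0$ of rank $k$,
\[
R_F\le\|\Phi-AW^0\|_F^2+C\kappa k(\tau+T).
\]
If $AW^0=W^0$, the last term may be replaced by $Ck(d+T)$.
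\end{lemma}

\begin{proof}
If $k=0$, let $\gamma\to\infty$. Otherwise put $\lambda_0=2(\sqrt\tau+\sqrt T)$ and $\gamma=\lambda_0/\|W^0\|_*$. Suppose that $AG^0\in\lambda_0\partial\|W^0\|_*$. Monotonicity of the subdifferential of $\|\cdot\|_*^2$ gives $\langle G-G^0,\hat\Phi-AW^0\rangle\ge0$. With $B_1=Z-G^0$ and $B_2=AW^0-\Phi$, this reads $\|\Delta\|_F^2\le\langle\Delta,B_1+B_2\rangle-\langle B_1,B_2\rangle$. Bounding the first inner product by $\frac12\|\Delta\|_F^2+\frac12\|B_1+B_2\|_F^2$ yields
\[
\|\Delta\|_F^2\le\|B_1\|_F^2+\|B_2\|_F^2 .
\]
Let $U,V$ hold the $k$ left and right singular vectors of $W^0$, and let $P=I-UU^\top$ and $Q=I-VV^\top$. We choose
\[
AG^0=\lambda_0UV^\top+P(AZ)Q\,\mathbf 1\{\|AZ\|\le\lambda_0\}.
\]
When $\|AZ\|\le\lambda_0$, the matrix $AB_1$ has rank at most $3k$ and norm at most $3\lambda_0$, so $\|B_1\|_F^2\le C\kappa k\lambda_0^2$. The opposite event has probability at most $e^{-T/2}$. By Cauchy--Schwarz it contributes at most $2\kappa k\lambda_0^2+CdTe^{-T/4}$ to $\E\|B_1\|_F^2$. Since $d\le\kappa\tau$, the first claim follows.

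If $AW^0=W^0$, then $AU=U$ and $A$ commutes with $P$. Now $B_1=Z-PZQ\,\mathbf 1\{\|AZ\|\le\lambda_0\}-\lambda_0UV^\top$, whose mean square is at most $Ck(d+T)$.
\end{proof}

In the rest of this appendix, $\gamma,\beta>0$ are fixed and $R$ is the resulting risk of the joint method. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $\Phi_c$, padded with zeros, where $n=T-1$.

\begin{lemma}\label{lem:orbit}
$R\ge c\sum_i\min\{\sigma_i^2,T\}$.
\end{lemma}

\begin{proof}
Let $M=\E\hat\Phi$. Problem (\ref{eq:den}) is equivariant under rotations of $\R^T$ that fix $f_0$. Differentiating along such a rotation shows that, for every skew-symmetric $\Omega$ with $\Omega f_0=0$,
\begin{equation}\label{eq:score}
\E\big[\hat\Phi\,\langle Z,\Phi\Omega\rangle\big]=M\Omega .
\end{equation}
Let $v_1,\dots,v_n\perp f_0$ be right singular vectors of $\Phi_c$, and let $\Omega_{ij}=v_iv_j^\top-v_jv_i^\top$ for $i<j$. The matrices $\Phi\Omega_{ij}$ are mutually orthogonal, with squared norms at most $2\sigma_i^2$. Put $\mu_i=|Mv_i|$. By (\ref{eq:score}) and Bessel's inequality,
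\[
\E\|\hat\Phi-M\|_F^2\ge\sum_{i:\sigma_i>0}\frac{(n-i)\mu_i^2}{2\sigma_i^2}.
\]
The squared bias is at least $\sum_i(\sigma_i-\mu_i)^2$. According as $\mu_i\le\sigma_i/2$ or not, index $i$ contributes at least $\sigma_i^2/4$ or $(n-i)/8$. Finally, the indices $i\le n/2$ carry at least a third of $\sum_i\min\{\sigma_i^2,T\}$.
\end{proof}

\begin{lemma}\label{lem:floor}
$R\ge c\min\{1,\,|\phi_0|^2/\min\{d,T\}\}$.
\end{lemma}

\begin{proof}
Write the optimal value of (\ref{eq:den}) as $\|Y\|_F^2-2\psi(Y)$. Then $\psi$ is convex and $\nabla\psi=\hat\Phi$. Fix $Y\ne0$. Since $\tr K_0=1/\gamma$, we have $\gamma\|W\|_*^2\le\tr(WK_0^+W^\top)$ for every $W$ with rows in the range of $K_0$, with equality at $\hat W$. Replacing the penalty by this quadratic gives a linear, positive semidefinite smoother $\mathcal H$. It satisfies $\mathcal HY=\hat\Phi(Y)$ and $\psi(Y')\ge\frac12\langle Y',\mathcal HY'\rangle$ for all $Y'$, with equality at $Y$. Combined with convexity, this gives, for every $B$,
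\begin{equation}\label{eq:curv}
\langle\hat\Phi(Y+B)-\hat\Phi(Y),B\rangle\ge\tfrac12\langle B,\mathcal HB\rangle .
\end{equation}
This smoother acts on each row separately. Using $\tr(W^\top D^+W)$ instead gives one that acts on each column separately, in the basis $(f_i)$.

Consider one row or column, with $p$ entries. Let $y$ be its data, $\hat\phi$ its estimate and $R'$ its risk. Write its signal as $ae$, with $|e|=1$ and $a>0$. By Cauchy--Schwarz, $\langle\hat\phi,e\rangle^2\le\langle e,\mathcal He\rangle\langle\hat\phi,y\rangle$. A unit shift changes a standard Gaussian law by less than $0.4$ in total variation. So by Markov's inequality there is a $Y\ne0$ with $|y|\le a+4\sqrt p$ for which both $\hat\phi(Y)$ and $\hat\phi(Y+e)$ are within $\zeta=4\sqrt{R'}$ of $ae$. Either $\zeta\ge a/2$, or (\ref{eq:curv}) yields
\[
2\zeta\ge\frac{(a/2)^2}{2\,(3a/2)(a+4\sqrt p)} .
\]
In both cases $R'\ge c\min\{1,a^2/p\}$. Apply this once to the column $\phi_0$, and once to all rows and sum.
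\end{proof}

\begin{lemma}\label{lem:ridge}
Write $H=H_\delta=\operatorname{diag}(h_j)$ and $N=64T$.
\begin{enumerate}
\item[(i)] With probability at least $3/4$, we have $\|\Sigma Z\|^2\le C(\tau+T)$ and, for all $\delta\ge0$ and all unit $v,e\in\R^T$,
\[
|HZv-(I-H)\Phi e|^2\ge\tfrac14\sum_{j>N}h_j^2,\qquad
\|HZ\|^2\le C(\|H\|_F^2+T).
\]
\item[(ii)] With probability at least $1/5$, we have $|Hy_0-\phi_0|^2\ge cR_0$ for all $\delta\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $\delta>0$, so that $I-H=H\Sigma^{-1}/\delta$. Let $P_k$ keep the first $k$ coordinates, and let $\nu_k=h_k^2-h_{k+1}^2\ge0$, with $h_{d+1}=0$. Then
\begin{equation}\label{eq:abel}
|Hx|^2=\sum_k\nu_k|P_kx|^2,\qquad \sum_k\nu_k\le1,\qquad \sum_kk\nu_k=\|H\|_F^2 .
\end{equation}

(i) Projecting out the column space of $P_k\Sigma^{-1}\Phi$ turns $P_kZ$ into a standard Gaussian matrix with at least $k-T$ rows. For $k>N$, Theorem \ref{thm:gauss} therefore gives $|P_k(Zv-\Sigma^{-1}\Phi e/\delta)|^2\ge k/4$ for all $v,e,\delta$, except with probability $e^{-k/32}$. For $k\ge1$ it gives $\|P_kZ\|\le3\sqrt k+\sqrt T$, except with probability $e^{-2k}$. These probabilities sum to less than $1/4$. Now use (\ref{eq:abel}) and $\sum_{k>N}k\nu_k\ge\sum_{j>N}h_j^2$. Identity (\ref{eq:abel}) also applies to $\Sigma$, whose diagonal is nonincreasing.

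(ii) Let $x=z_0-\Sigma^{-1}\phi_0/\delta$. For $k\ge2$, projecting out one fixed direction bounds $|P_kx|^2$ below by a $\chi^2_{k-1}$ variable that does not depend on $\delta$. By chi-square tail bounds, for suitable $c,C$ we have $|P_kx|^2\ge ck$ for all $k\ge2$ and $|P_kz_0|^2\le Ck$ for all $k$, with probability at least $4/5$. With probability at least $2/5$, the first entry of $z_0$ has square at least $c$ and nonpositive product with the first entry of $\phi_0$. In that case $|P_1x|^2\ge c$ as well. On the intersection, (\ref{eq:abel}) gives
\[
\|H\|_F^2+|Hz_0|^2\le C|Hx|^2=C|Hy_0-\phi_0|^2 .
\]
The triangle inequality gives the same bound for $|(I-H)\phi_0|^2$, and hence for $r(\phi_0,\delta)\ge R_0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:order}]
By Markov's inequality, we can fix an outcome in the event of Lemma \ref{lem:ridge}(i) with $\|\Delta\|_F^2\le2R$. For a unit vector $e$, write $Ke=\delta v$ with $|v|=1$ and $\delta\ge0$. By (\ref{eq:K}),
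\begin{equation}\label{eq:basic}
\Phi e+\Delta e=\delta\Sigma(Zv-\Delta v),
\quad\text{that is,}\quad
H_\delta Zv-(I-H_\delta)\Phi e=(I-H_\delta)\Delta e+H_\delta\Delta v .
\end{equation}
The last vector has norm at most $2\|\Delta\|_F$. Lemma \ref{lem:ridge}(i) gives first $\|H_\delta\|_F^2\le C(R+T)$, and then
\[
r(\Phi e,|Ke|)\le C(R+T).
\]
We apply this to $e=f_0$ and to an eigenbasis of $K$. Since the bias of ridge regression decreases in $\delta$, we obtain
\begin{equation}\label{eq:two}
R_0\le C(R+T),\qquad R_M\le r(\Phi,\|K\|)\le CT(R+T).
\end{equation}

\emph{Case 1: $\sigma_1^2>T$.} Lemma \ref{lem:orbit} gives $R\ge cT$. By (\ref{eq:two}) and $R_M\le dT$, we have $R_M\le C\min\{d,T\}R$. It remains to show that $R_F\le C\kappa R$.

If $\tau\le2N$, let $AW^0$ consist of $\phi_0$ and the singular components of $\Phi_c$ with $\sigma_i^2>T$. Lemmas \ref{lem:oracle} and \ref{lem:orbit} give the claim.

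If $\tau>2N$, then $\sum_{j>N}s_j\ge\tau/2$. Let $v$ be a unit eigenvector of $K$ with eigenvalue $\delta$. We have
\[
h_j^2\ge\tfrac14\min\{1,\delta^2s_j^2\}\ge\tfrac14s_j\min\{1,\delta^2/\kappa\}.
\]
So (\ref{eq:basic}) with $e=v$ and Lemma \ref{lem:ridge}(i) give $|\Delta v|^2\ge c\tau\min\{1,\delta^2/\kappa\}$. Hence at most $CR/\tau$ eigenvalues of $K$ exceed $\sqrt\kappa$. For each remaining eigenvector, (\ref{eq:basic}) gives
\[
|\Phi v|\le\delta\|\Sigma Z\|+(1+\delta)|\Delta v|\le C\sqrt\kappa\,|\Delta v| .
\]
Thus $\Phi$ is within squared Frobenius distance $C\kappa R$ of a matrix of rank at most $CR/\tau$. This is a property of the fixed matrix $\Phi$, so Lemma \ref{lem:oracle} gives the claim.

\emph{Case 2: $\sigma_1^2\le T$.} Lemma \ref{lem:orbit} gives $\|\Phi_c\|_F^2\le CR$. By (\ref{eq:RM}), it suffices to bound $R_0$. From $R_0\le\min\{|\phi_0|^2,d\}$, (\ref{eq:two}) and Lemma \ref{lem:floor},
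\[
R_0\le CR+C\min\{|\phi_0|^2,d,T\}\le C\min\{d,T\}R .
\]
For the bound in terms of $\kappa$, take instead an outcome in the event of Lemma \ref{lem:ridge}(ii) with $\|\Delta\|_F^2\le10R$. Let $P=I-f_0f_0^\top$, and write $Kf_0=\delta f_0+x$ with $x=PKf_0$. Since $K$ is symmetric,
\[
|x|\le\|KP\|=\|\hat WP\|/\lambda\le\sqrt\kappa\,\|\hat\Phi_c\|/\lambda .
\]
By (\ref{eq:K}), $\hat\Phi f_0=H_\delta y_0+(I-H_\delta)\Sigma Gx$, and by (\ref{eq:kkt}), $|\Sigma Gx|\le\lambda|x|$. Therefore
\[
|H_\delta y_0-\phi_0|\le\|\Delta\|_F+\sqrt\kappa\,(\|\Phi_c\|_F+\|\Delta\|_F)\le C\sqrt{\kappa R},
\]
and Lemma \ref{lem:ridge}(ii) gives $R_0\le C\kappa R$.

In both cases $\min\{R_M,R_F\}\le C\min\{\kappa,d,T\}R$. Take the infimum over $\gamma,\beta$.
\end{proof}

\section{Proofs of Theorems \ref{thm:three} and \ref{thm:any}}\label{app:B}

Until the proof of Theorem \ref{thm:any}(c), let $\Sigma=I$. We assume $d\le c_0T$ for a small absolute $c_0$. Otherwise the upper bound in Theorem \ref{thm:three} follows from Theorem \ref{thm:order}. For a $d\times d$ matrix $S\succeq0$ and $x\ge0$, define
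\[
\rho(S)=\tr\big(I-(I+S)^{-1/2}\big),\qquad
\cB(S)=\tr\big(S(I+S)^{-1}\big),\qquad
\cF(x)=2x-\frac{x^2}{d},\qquad
\cM(x)=\frac{dx}{d+x}.
\]
On $[0,d]$, the function $\cF$ is increasing and concave, and $\cF(x)\ge x$.

Consider a denoising problem with $T$ or $T-1$ columns. Let $\Pi$ project the task space onto a fixed subspace $\mathcal V$ of dimension at most $d+1$, and put $\eps=\|ZZ^\top/T-I\|+\|Z\Pi\|/\sqrt T$. Expanding the square gives
\begin{equation}\label{eq:iso}
|x+Z^\top q|^2=(1\pm\eps)(|x|^2+T|q|^2)\qquad(x\in\mathcal V,\ q\in\R^d),
\end{equation}
where $1\pm\eps$ denotes a number in $[1-\eps,1+\eps]$. By Theorem \ref{thm:gauss}, $\Pr\{\eps>C(\sqrt d+x)/\sqrt T\}\le3e^{-x^2/2}$ for $0\le x\le\sqrt T$. We can therefore choose $\eps_0=C\sqrt{d/T}\le1/20$ such that
\begin{equation}\label{eq:tails}
\E\min\{\eps,1\}\le C\eps_0,\qquad
\E\big[\eps^2\mathbf 1\{\eps_0<\eps\le\tfrac1{10}\}\big]\le\frac{Cde^{-d/4}}T,\qquad
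\Pr\{\eps>\tfrac1{10}\}\le3e^{-cT}.
\end{equation}

\begin{lemma}\label{lem:svt}
Let the rows of $\Phi$ lie in $\mathcal V$, and put $S=\Phi\Phi^\top/T$ and $\rho=\rho(S)$.
\begin{enumerate}
\item[(a)] For every $Z$ and every such $\Phi$, soft thresholding the singular values of $\Phi+Z$ at any level has squared error at least $(1-C\eps)T\cF(\rho)$.
\item[(b)] $R_F\le(1+C\eps_0)T\cF(\rho)+C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume for now that $\eps\le1/10$, since (a) is otherwise trivial. Let $\omega_i$ and $q_i$ be the singular values and left singular vectors of $Y/\sqrt T$. Put
\[
t_i=q_i^\top Sq_i,\qquad u_i=(1+t_i)^{-1/2},\qquad \tilde\rho=\sum_i(1-u_i).
\]
By (\ref{eq:iso}), $YY^\top/T$ lies between $(1-\eps)(I+S)$ and $(1+\eps)(I+S)$. In particular $\omega_i^2u_i^2=1\pm\eps$. The function $\varphi(x)=1/(x+\sqrt x)$ is operator decreasing, and $1-u_i=t_i\varphi(1+t_i)$. Hence
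\begin{equation}\label{eq:rho}
\tilde\rho=(1\pm C\eps)\tr\big(S\varphi(YY^\top/T)\big)
=(1\pm C\eps)\tr\big(S\varphi(I+S)\big)=(1\pm C\eps)\rho .
\end{equation}
Thresholding at level $\ell\sqrt T$ multiplies the row $q_i^\top Y$ by $1-g_iu_i$, where $g_i=\min\{1/u_i,\ \ell/(\omega_iu_i)\}$. Applying (\ref{eq:iso}) to the error in each such row gives
\begin{equation}\label{eq:loss}
\|\Delta\|_F^2=(1\pm\eps)\,T\sum_i\big[1-u_i^2+(g_i-u_i)^2\big].
\end{equation}

(a) Put $k_i=\min\{g_i,1\}-u_i$, so that $|k_i|\le|g_i-u_i|$. Every $\min\{g_i,1\}$ is within $C\eps$ of $\min\{\ell,1\}$. Hence
\[
(k_i-k_j)^2\ge(u_i-u_j)^2-C\eps|u_i-u_j| .
\]
Since $|u_i-u_j|\le(1-u_i)+(1-u_j)$,
\[
\sum_ik_i^2\ge\frac1{2d}\sum_{i,j}(k_i-k_j)^2
\ge\sum_iu_i^2-\frac{(d-\tilde\rho)^2}{d}-C\eps\tilde\rho .
\]
The sum in (\ref{eq:loss}) is thus at least $\cF(\tilde\rho)-C\eps\tilde\rho$, and (\ref{eq:rho}) proves (a).

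(b) Let $\bar u=1-\rho/d$ and $\ell_0=(1+4\eps_0)\bar u$, and let $a_i$ be the eigenvalues of $(I+S)^{1/2}$. If all $a_i\le\ell_0$, then $\|S\|\le C\eps_0$, and the zero estimator has risk $T\tr S\le(1+C\eps_0)T\cF(\rho)$.

Otherwise choose $\gamma=\ell_0/\sum_i(a_i-\ell_0)_+$. Feature learning thresholds at the solution of $\ell=\gamma\sum_i(\omega_i-\ell)_+$. This solution is monotone and homogeneous in $(\omega_i)$, so $\ell^2=(1\pm\eps)\ell_0^2$. Consequently $\ell/(\omega_iu_i)=(1\pm2\eps)\ell_0$.

If every $g_i$ were equal to $\bar u$, the sum in (\ref{eq:loss}) would be $\cF(\rho)+2\bar u(\tilde\rho-\rho)\le(1+C\eps)\cF(\rho)$. We bound the excess in three ranges of $\eps$.

If $\eps\le\eps_0$, then $\bar u\le g_i\le\bar u+C\eps_0$ and $g_i-u_i\le\min\{2,1/u_i\}-u_i\le3(1-u_i)$. Thus
\[
(g_i-u_i)^2-(\bar u-u_i)^2\le2(g_i-\bar u)(g_i-u_i)\le C\eps_0(1-u_i),
\]
and the total excess is at most $C\eps_0\rho$.

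If $\eps_0<\eps\le1/10$, then $|g_i-\bar u|\le C\eps$. Since $\sum_i|\bar u-u_i|\le\rho+\tilde\rho$, the excess is at most $C\eps\rho+Cd\eps^2$. By (\ref{eq:tails}), the last term adds at most $C$ to the risk.

If $\eps>1/10$, compare $Z$ with a matrix $\bar Z$ for which $\bar Z\bar Z^\top=TI$ and $\bar Z\Pi=0$. The squared error at $\bar Z$ is at most $CdT$, by the first range. The estimator is $1$-Lipschitz, so $\|\Delta\|_F^2\le C(dT+\|Z\|_F^2)$. By (\ref{eq:tails}) and Cauchy--Schwarz, this range also adds at most $C$ to the risk.
\end{proof}

\begin{lemma}\label{lem:scalar}
For $S\succeq0$, let $\rho=\rho(S)$, $\rho_+=\min\{\rho+1,d\}$ and $\cP(S)=\min\{\cM(\tr S),\cF(\rho_+)\}$. Then
\[
\cP(S)\le3\cF(\rho)\qquad\text{and}\qquad\cP(S)\le(4-4/d)\,\cB(S).
\]
\end{lemma}

\begin{proof}
Let $u_1\le\dots\le u_d$ be the eigenvalues of $(I+S)^{-1/2}$. If $\rho\ge1/2$, then $\rho\le\rho_+\le3\rho$, and concavity gives $\cF(\rho_+)\le3\cF(\rho)$. If $\rho<1/2$, then every $u_i>1/2$. By convexity $u_i^{-2}-1\le6(1-u_i)$, so
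\[
\cM(\tr S)\le\frac{6\rho}{1+6\rho/d}\le6\rho\Big(1-\frac{\rho}{2d}\Big)=3\cF(\rho).
\]

For the second inequality, put $k=4-4/d\ge2$ and $u_*=(d-2)/(2d-2)$, and note that $\cB(S)=\sum_i(1-u_i^2)$. If $u_1\ge u_*$, then subadditivity of $\cM$ gives
\[
\cM(\tr S)\le\sum_i\frac{d(1-u_i^2)}{1+(d-1)u_i^2}
\le\frac{d\,\cB(S)}{1+(d-1)u_*^2}=k\,\cB(S).
\]
If $u_1<u_*$, then
\[
k(1-u_1^2)-\cF(2-u_1)=\frac{u_1}{d}\big[2d-4-(4d-5)u_1\big]\ge0 .
\]
The slope of $\cF$ is at most $2$, so $\cF(\rho_+)\le\cF(2-u_1)+2\sum_{i\ge2}(1-u_i)\le k\,\cB(S)$.
\end{proof}

From now on let $S=\Phi_c\Phi_c^\top/T$. We derive three bounds.

First, (\ref{eq:RM}) gives $R_M\le d+T\cM(\tr S)$. The matrix $\Phi\Phi^\top/T$ is a rank-one perturbation of $S$, so by interlacing its value of $\rho$ is at most $\rho_+$. Since $\cF(\rho_+)\ge1$, Lemma \ref{lem:svt}(b) yields
\begin{equation}\label{eq:parents}
\min\{R_M,R_F\}\le(1+C\eps_0)T\cP(S)+d .
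\end{equation}

Second, let $\mathcal V$ be spanned by $f_0$ and the rows of $\Phi$. The joint solution $\hat W$ is obtained by thresholding $\tilde\Phi+Z$, where $\tilde\Phi=\Phi-\hat wf_0^\top$, and $\Delta=\hat W-\tilde\Phi$. Although $\tilde\Phi$ is random, its rows lie in $\mathcal V$, and $\tilde\Phi\tilde\Phi^\top/T\succeq S$. Lemma \ref{lem:svt}(a) and (\ref{eq:tails}) show that, for all $\gamma,\beta$, the joint risk satisfies
\begin{equation}\label{eq:jointlow}
R\ge(1-C\eps_0)T\cF(\rho(S)).
\end{equation}

Third, apply (\ref{eq:iso}) to the centered problem. For every matrix $L$,
\[
\|LY_c-\Phi_c\|_F^2\ge(1-\eps)T\big[\|L\|_F^2+\tr\big((I-L)S(I-L)^\top\big)\big].
\]
The bracket is smallest at $L=S(I+S)^{-1}$, where it equals $\cB(S)$. So the risk $R_c$ of any shared-matrix estimator on the centered columns satisfies
\begin{equation}\label{eq:linlow}
R_c\ge(1-C\eps_0)T\cB(S).
\end{equation}

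\begin{proof}[Proof of the upper bound in Theorem \ref{thm:three}]
Fix $\gamma,\beta$. By (\ref{eq:parents}), (\ref{eq:jointlow}) and Lemma \ref{lem:scalar}, $\min\{R_M,R_F\}\le(3+C\eps_0)R+d$. This suffices if $R\ge\sqrt{dT}$.

Suppose that $R<\sqrt{dT}$, and put $a=|\phi_0|^2$ and $b=\|\Phi_c\|_F^2=T\tr S$. Since $\cB(S)\ge\tr S/(1+\tr S)$, inequality (\ref{eq:linlow}) gives $\tr S\le C\eps_0$ and then $b\le\frac43R_c$, provided that $c_0$ is small.

The joint method is now equivariant under rotations of $\R^d$ as well. Take $\phi_0=\sqrt a\,e_1$, and let $\mu=\E\,e_1^\top\hat\Phi f_0$. For $j\ge2$ and $\Omega=e_je_1^\top-e_1e_j^\top$, the analogue of (\ref{eq:score}) gives $\E[(e_j^\top\hat\Phi f_0)\langle Z,\Omega\Phi\rangle]=\mu$. As $\|\Omega\Phi\|_F^2\le a+b$, the variance of $e_j^\top\hat\Phi f_0$ is at least $\mu^2/(a+b)$. Hence
\[
R-R_c\ge(\sqrt a-\mu)^2+\frac{(d-1)\mu^2}{a+b}
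\ge\frac{a(d-1)}{a+b+d-1}\ge\frac{a(d-1)}{a+d-1}-\frac b4 .
\]
Now $R_0=ad/(a+d)\le2a(d-1)/(a+d-1)$. By (\ref{eq:RM}), $R_M\le2(R-R_c)+\frac32b\le2R$.
\end{proof}

\begin{proof}[Proof of the bounds in Theorem \ref{thm:any}]
Part (a) follows from (\ref{eq:parents}), (\ref{eq:linlow}) and Lemma \ref{lem:scalar}.

For (b), let the tasks have law $N(\mu,S_0)$. The Bayes risk is $T\cB(S_0)$. The function $\cP$ is concave and monotone on positive semidefinite matrices, and $\E S\preceq S_0$. So $\E\cP(S)\le\cP(S_0)\le(4-4/d)\cB(S_0)$, and we conclude by averaging (\ref{eq:parents}).

For (c), put $A_t=(X_tX_t^\top)^{1/2}$. The Bayes risk is $R^*=\sum_t\cB(A_tS_0A_t)$. Let $k$ be the number of eigenvalues of $S_0$ above $\kappa$, and let $S_1$ be the spectral part of $S_0$ formed by the other eigenvalues. Each $A_tS_0A_t$ has $k$ eigenvalues above $1$, and $\|A_tS_1A_t\|\le\kappa$. Therefore
\[
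kT\le2R^*,\qquad \sum_t\tr(A_tS_1A_t)\le(1+\kappa)R^* .
\]
If $k=0$, use pooled least squares, which is a limit of model learning. It projects the data onto a $d$-dimensional space, so its risk is at most $d+\sum_t|A_t(\theta_t-\mu)|^2$. The mean of this bound is at most $d+(1+\kappa)R^*$.

If $k\ge1$, use feature learning. The first bound of Lemma \ref{lem:oracle} holds with $A$ acting as $A_t$ on task $t$ and with $d$ in place of $\tau$. Its proof is unchanged: the Gaussian matrix $AZ$ has covariance at most the identity, so its norm has mean at most $\sqrt d+\sqrt T$ and obeys the same concentration bound. Let the columns of $W^0$ be $\mu$ plus the projections of $\theta_t-\mu$ onto the top $k$ eigenvectors of $S_0$. Then $W^0$ has rank at most $k+1$, and
\[
\E_\Theta R_F\le\sum_t\tr(A_tS_1A_t)+C\kappa(k+1)T\le C\kappa R^* .\qedhere
\]
\end{proof}

\end{document}
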